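# A SHORT ANALYSIS OF STOCHASTIC PROXIMAL LINESEARCH IN $\ell_p$ GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic Armijo methods in which one batch supplies both the search direction and every backtracking test. Anonymous (2026) proved that a variance-reduced method of this kind, in $\ell_p$ geometry with $1<p\le2$, finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-3}\sqrt{\log(\mathrm e+1/\varepsilon)})$ samples. We give a shorter proof under the same assumptions, for every horizon and with a constant no larger than the original. Once divided by the step length, the sampling error in the Taylor remainder is a Lipschitz function of the step. A scalar fourth moment then controls it, and no concentration inequality is needed. The companion minibatch theorem is also recovered with its original constants.

## 1 INTRODUCTION

The problem studied here is

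$$\min_{x\in\mathbb R^d}\Phi(x):=f(x)+r(x),\qquad f(x)=\mathbb E[F(x,\xi)],\tag{1}$$

with $f$ smooth but not necessarily convex, and $r$ proper, closed and convex. A linesearch spares the user from knowing the smoothness constant. If it reuses the batch that produced the direction, however, the accepted point depends on that batch, and the sampling error there need not have mean zero.

Vaswani et al. (2019) treated nonconvex problems under a growth condition and a stepsize cap. Wang et al. (2025) replaced these conditions by bounded variance and bounded true gradients. Wang et al. (2026) then removed the gradient bound for Euclidean minibatch steps. They observed that the stepsize lies in a fixed finite set, and compared each sampled step with a true-gradient step. Anonymous (2026), called *the source* below, uses the same device in $\ell_p$ geometry. Its Theorem 1 covers minibatches. Its principal result, Theorem 3, covers a recursive estimator of SARAH/SPIDER type (Nguyen et al., 2017; Fang et al., 2018). The only proof of that theorem known to us is the source's, which rests on a variance-sensitive exponential-moment estimate.

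We reprove both theorems. The simplification comes from two observations about the sampling error $R(z)$ in the Taylor remainder at a step $z$.

- **Normalization.** The function $R(z)/\|z\|$ is Lipschitz. Passing from a fixed step to the accepted step therefore takes one triangle inequality.
- **A fourth moment suffices.** For a batch of size $m$, $\mathbb E R(z)^4=\mathcal O(\|z\|^6/m^2)$. The sixth power is exactly what makes the resulting error $\mathcal O(m^{-2})$ uniformly in $z$. All $K$ prescribed batches have size at least $\sqrt K$, so these errors have a bounded sum.

Several ingredients are inherited. The finite-set comparison is that of Wang et al. (2026) and the source. From the source we also keep the remainder $R$, its quadratic offset, the centering at the conditional mean of the estimator, and the two bounds on gradient differences. Quadratic offsets are familiar in learning theory (Liang et al., 2015). Xiao et al. (2026, Lemma 3.5) use a related Lipschitz comparison for operator noise in variational inequalities. Apart from standard convex analysis and two classical norm inequalities, everything we use is proved below.

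**Organization.** Section 2 fixes the setting. Sections 3 and 4 state the two theorems and compare the proofs. Appendix A proves a descent estimate for both methods, and Appendices B and C deduce the theorems.

## 2 PRELIMINARIES

Let $1<p\le2$, $\mu:=p-1$ and $p^*:=p/\mu$. The norms $\|\cdot\|$ and $\|\cdot\|_*$ are those of $\ell_p$ and $\ell_{p^*}$. Stationarity is measured by $\mathrm{dist}_{p^*}(0,\partial\Phi(x))$, where $\partial\Phi=\nabla f+\partial r$. The starting point $x_0\in\mathrm{dom}(r)$ is deterministic. Both assumptions are the source's.

**Assumption 1** (Oracles). *On an open set containing $\mathrm{dom}(r)$, the function $f$ and almost every $F(\cdot,\xi)$ are continuously differentiable. The gradient $G(\cdot,\xi)$ of $F(\cdot,\xi)$ has mean $\nabla f$. For some $L>0$ and $\sigma_*\ge0$,*

$$\|G(x,\xi)-G(y,\xi)\|_*\le L\|x-y\|,\qquad \mathbb E\|G(x,\xi)-\nabla f(x)\|_*^2\le\sigma_*^2.\tag{2}$$

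*Almost surely the first bound holds for all $x,y\in\mathrm{dom}(r)$. The second holds for each $x\in\mathrm{dom}(r)$.*

**Assumption 2** (Finite gap). $\delta_0:=\Phi(x_0)-\inf\Phi<\infty$.

By Jensen's inequality, $\nabla f$ is also $L$-Lipschitz on $\mathrm{dom}(r)$. Put $h(z):=\|z\|^2/(2\mu)$, so that $\langle\nabla h(z),z\rangle=\|z\|^2/\mu$ and $\|\nabla h(z)\|_*=\|z\|/\mu$. The proximal displacement is

$$z(g,t;x):=\operatorname*{arg\,min}_u\ \{\langle g,u\rangle+r(x+u)+h(u)/t\}.\tag{3}$$

We cite the strong convexity of $h$ (Ball et al., 1994) and its dual form (see Dümbgen et al., 2010). With $J:=\nabla\|\cdot\|_*^2$, for all $u,v\in\mathbb R^d$,

$$\langle\nabla h(u)-\nabla h(v),u-v\rangle\ge\|u-v\|^2,\tag{4}$$

$$\|u+v\|_*^2\le\|u\|_*^2+\langle J(u),v\rangle+\|v\|_*^2/\mu.\tag{5}$$

## 3 PROXIMAL LINESEARCH WITH MINIBATCH SAMPLING

Both methods of the source are instances of Algorithm 1. The minibatch method, SPL-MB, takes $a_k=0$ and prescribed batch sizes $m_k=N_k$.

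> **Algorithm 1** Stochastic proximal linesearch (Anonymous, 2026)
>
> **Require:** $x_0$, $s>0$, $\beta,c\in(0,1)$, a horizon $K$, and a reset set $\mathcal R\ni0$.
>
> For $k=0,\dots,K-1$:
>
> 1. Draw a fresh i.i.d. batch $\mathcal S_k$ of size $m_k$ and set
> $$H_k(x)=\frac1{m_k}\sum_{\xi\in\mathcal S_k}F(x,\xi)+\langle a_k,x-x_k\rangle,\qquad v_k=\nabla H_k(x_k).$$
> 2. Start from $t=s$ if $k\in\mathcal R$, and from $t=t_{k-1}$ otherwise. Multiply $t$ by $\beta$ until $z=z(v_k,t;x_k)$ satisfies
> $$(H_k+r)(x_k+z)\le(H_k+r)(x_k)-c\|z\|^2/(\mu t).\tag{6}$$
> 3. Set $t_k=t$, $\Delta_k=z$ and $x_{k+1}=x_k+\Delta_k$.
>
> **Return** $x_{\rm out}=x_{Y+1}$, where $Y$ is independent of the run and uniform on $\{0,\dots,K-1\}$.

**Proposition 1** (Finite termination). *Let Assumption 1 hold, and put*

$$\bar t:=\frac{2(1-c)}{\mu L},\qquad \underline t:=\min\{s,\beta\bar t\},\qquad M:=1+\big\lceil\log_{1/\beta}\max\{1,s/\bar t\}\big\rceil.$$

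*For any corrections $a_k$, almost surely every search stops, and*

$$t_k\in\mathcal T:=\{s,\beta s,\dots,\beta^{M-1}s\}\subset[\underline t,s].$$

The constants in the minibatch theorem are

$$C_{\rm res}^2:=\max_{t\in\{\underline t,s\}}t\Big(L+\frac1{\mu t}\Big)^2,\qquad
\widehat\Gamma:=\begin{cases}s,&\mu Ls\le1,\\[2pt] \dfrac{\mu sM}{2c}+\dfrac{s\sqrt M(1+\sqrt\mu)+Ls^2}{\mu},&\mu Ls>1.\end{cases}$$

**Theorem 1** (Minibatch rate; Theorem 1 of the source). *Under Assumptions 1 and 2, for all $K\ge1$ and all deterministic $N_k\ge1$, SPL-MB satisfies*

$$\mathbb E\,\mathrm{dist}_{p^*}^2(0,\partial\Phi(x_{\rm out}))\le\frac{C_0+C_1\sum_{k<K}N_k^{-1}}K,\tag{7}$$

*where $C_0=8\mu C_{\rm res}^2\delta_0/c$ and $C_1=\sigma_*^2\big(8\mu C_{\rm res}^2\widehat\Gamma/c+2/\mu\big)$.*

**Remark 1.** With another explicit constant in place of $\widehat\Gamma$, (7) is immediate from the descent estimate that we use for variance reduction. Only the particular value $\widehat\Gamma$ needs an extra step. For that step we condense the Taylor argument of Wang et al. (2026) and the source, and claim no new idea.

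## 4 PROXIMAL LINESEARCH WITH VARIANCE REDUCTION

In the variance-reduced method, SPL-VR, iteration $k$ is a *refresh* if $q$ divides $k$. A refresh takes $m_k=B$ and $a_k=0$. Every other iteration is *inner* and takes

$$m_k=b,\qquad a_k=v_{k-1}-\frac1b\sum_{\xi\in\mathcal S_k}G(x_{k-1},\xi).$$

With $\ell:=\log(\mathrm e+K)$, the source prescribes

$$B=K,\qquad q=\big\lceil\sqrt{K/\ell}\,\big\rceil,\qquad b=\lceil q\ell\rceil.\tag{8}$$

The following constants enter only the analysis:

$$(\Theta,\kappa,w):=\begin{cases}(\mu s,\ 0,\ 0),&\mu Ls\le1,\\ \big(\mu s/c,\ 32L^2s^2,\ 24ML^2(\mu s/c)^3\big),&\mu Ls>1,\end{cases}\qquad \Lambda:=\frac{64s\Theta L^2}{c},\tag{9}$$

$$A:=\delta_0+\frac{\Theta\sigma_*^2}{\mu}\big(1+3\mathrm e^\Lambda\big)+w\sigma_*^2.\tag{10}$$

**Theorem 2** (VR complexity; Theorem 3 of the source). *Under Assumptions 1 and 2, for every $K\ge2$, SPL-VR with schedule (8) satisfies*

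$$\mathbb E\,\mathrm{dist}_{p^*}^2(0,\partial\Phi(x_{\rm out}))\le\frac CK,\qquad C:=\Big(\frac{16\mu C_{\rm res}^2}{c}+\frac4\Theta\Big)A.\tag{11}$$

*The numbers of samples and gradient evaluations satisfy*

$$\mathcal N_{\rm samp}\le\mathcal N_G\le5K^{3/2}\sqrt{\log(\mathrm e+K)}+3K.\tag{12}$$

*For $0<\varepsilon<1$, taking $K=\max\{2,\lceil C/\varepsilon^2\rceil\}$ makes (11) at most $\varepsilon^2$, at a cost of $\mathcal O\big((1+C/\varepsilon^2)^{3/2}\sqrt{\log(\mathrm e+C/\varepsilon^2)}\big)$ gradient evaluations.*

The source states (11) with $A$ replaced by

$$A_\infty=\delta_0+\frac{\sigma_*^2}{\mu}\Big[\Theta+4\Theta\mathrm e^\Lambda+\Theta_0+\frac{64sL^2\Theta_0^2}{c}\Big]+4096\,ML^2\sigma_*^2\Big(\frac sc\Big)^3,$$

where $\Theta_0\ge0$ is a further constant. Since $\mu\le1$, a termwise comparison gives $A\le A_\infty$. Theorem 2 therefore implies the original bound for all admissible parameters. In particular, it preserves the logarithmic dimension dependence of the near-$\ell_1/\ell_\infty$ specialization.

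The two proofs differ as follows.

| Task | Source | This paper |
|---|---|---|
| Remainder at a fixed step | Exponential moments, Hoeffding's lemma, a telescoped product, and a lower bound for $\mathrm e^y-1-y$ (Lemma 6) | Fourth moment of a scalar mean |
| Passage to the accepted step | Separate transfers of the remainder and of its offset (Lemma 7) | Lipschitz continuity of one function |
| Closing the recursion | Interpolation between two variance bounds, then three maximizations over $K$ (Theorem 2, Appendix B.3) | One split at $K=\mathrm e^\Lambda$ |
| Integrability | Induction on objective, step and error moments | Summing before taking expectations |

## 5 CONCLUSION

The variance-reduced guarantee follows from a Lipschitz bound, a fourth moment and the usual SPIDER recursion, with no loss in the constant. Two other statements of the source are not reproved. Its intermediate Theorem 2, and the auxiliary quantity $A_K$ defined there, are bypassed. Our estimates (20) and (23) also hold for arbitrary $B,b,q$, but one error term is of order $m_k^{-2}$ where the source's is exponentially small. Its extension to inexact proximal solves is not treated.

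## REFERENCES

Anonymous. On stochastic proximal linesearch methods in $\ell_p$ geometry. Under review at ICLR 2027, 2026.

K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115:463–482, 1994.

L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, and S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. In *NeurIPS*, 2019.

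Q. Wang, U. V. Shanbhag, and Y. Xie. A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals. arXiv:2512.14979, 2025.

Q. Wang, U. V. Shanbhag, and Y. Xie. A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals: Weakening boundedness of gradient. arXiv:2610.37947, 2026.

Z. Xiao, U. V. Shanbhag, and Y. Xie. Stochastic linesearch methods for stochastic variational inequality problems: Parameter-free schemes and non-monotone variants. arXiv:2610.41065, 2026.

## A PROOFS COMMON TO BOTH METHODS

Assumptions 1 and 2 hold throughout, and sums over $k$ run from $0$ to $K-1$. Every iteration of SPL-MB counts as a refresh. We write $\mathbb E_k$ for expectation over $\mathcal S_k$ with the earlier batches held fixed. Define

$$e_k:=v_k-\nabla f(x_k),\qquad P_k:=\frac{\|\Delta_k\|^2}{\mu t_k},\qquad P:=\sum_k\mathbb EP_k,$$

and note that $\|\Delta_k\|^2\le\mu sP_k$. Let $U_k:=e_k$ at a refresh and $U_k:=e_k-e_{k-1}$ otherwise. In both cases $v_k-U_k$ is determined by the earlier batches.

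### A.1 Noise and proximal displacement

The noise $\zeta(x,\xi):=G(x,\xi)-\nabla f(x)$ is centered. By (2), for $x,y\in\mathrm{dom}(r)$,

$$\|\zeta(y,\xi)-\zeta(x,\xi)\|_*\le2L\|y-x\|,\qquad \mathbb E\|\zeta(y,\xi)-\zeta(x,\xi)\|_*^2\le4\sigma_*^2.\tag{13}$$

Let $u$ be fixed and let $Z_1,\dots,Z_m$ be i.i.d., centered and square integrable. Add the vectors $Z_j/m$ to $u$ one at a time, applying (5) each time. The linear terms have mean zero, which gives Nemirovski's inequality

$$\mathbb E\Big\|u+\frac1m\sum_jZ_j\Big\|_*^2\le\|u\|_*^2+\frac{\mathbb E\|Z_1\|_*^2}{\mu m}.\tag{14}$$

**Lemma 1** (Decrease and stability). *If $x\in\mathrm{dom}(r)$, $z=z(g,t;x)$ and $z'=z(g',t;x)$, then*

$$\langle g,z\rangle+r(x+z)-r(x)\le-\frac{\|z\|^2}{\mu t},\qquad \|z-z'\|\le t\|g-g'\|_*.\tag{15}$$

*Proof.* Optimality in (3) gives $u:=-g-\nabla h(z)/t\in\partial r(x+z)$. The first claim is the subgradient inequality $r(x+z)-r(x)\le\langle u,z\rangle$. Monotonicity of $\partial r$ and (4) give $\|z-z'\|^2\le t\langle g'-g,z-z'\rangle$, which proves the second. □

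*Proof of Proposition 1.* The model $H_k$ is $L$-smooth and $\nabla H_k(x_k)=v_k$. By (15), a trial changes $H_k+r$ by at most $-(1-\mu Lt/2)\|z\|^2/(\mu t)$. Hence every $t\le\bar t$ passes (6). The definition of $M$ gives $\underline t\le\beta^{M-1}s\le\bar t$. A search that starts in $\mathcal T$ therefore stops in $\mathcal T$, and by induction every search starts there. □

The same optimality condition puts $\nabla f(x_{k+1})-v_k-\nabla h(\Delta_k)/t_k$ in $\partial\Phi(x_{k+1})$. This vector has dual norm at most $(L+1/(\mu t_k))\|\Delta_k\|+\|e_k\|_*$. The convex function $t\mapsto t(L+1/(\mu t))^2$ is at most $C_{\rm res}^2$ on $[\underline t,s]$. Squaring and summing thus gives

$$K\,\mathbb E\,\mathrm{dist}_{p^*}^2(0,\partial\Phi(x_{\rm out}))\le2\mu C_{\rm res}^2P+2\sum_k\mathbb E\|e_k\|_*^2.\tag{16}$$

### A.2 The accepted step and the normalized remainder

Call $z$ *feasible* if $x_k+z\in\mathrm{dom}(r)$. The feasible steps form a convex set containing $0$. Put $\bar\Delta_k:=z(v_k-U_k,t_k;x_k)$. By (15),

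$$\|\Delta_k-\bar\Delta_k\|\le s\|U_k\|_*.\tag{17}$$

**Lemma 2** (Evaluation at the accepted step). *Let $\phi$ be a measurable function of the step and the batches, with $\mathbb E_k\phi(z)^2\le\nu$ for each fixed feasible $z$. Then $\mathbb E_k\phi(\bar\Delta_k)^2\le M\nu$. If $\phi$ is also $L'$-Lipschitz in $z$, then*

$$\mathbb E_k\phi(\Delta_k)^2\le2M\nu+2(L's)^2\,\mathbb E_k\|U_k\|_*^2.$$

*Proof.* The point $\bar\Delta_k$ is one of the $M$ points $z(v_k-U_k,t;x_k)$, $t\in\mathcal T$, none of which depends on $\mathcal S_k$. Bound $\phi(\bar\Delta_k)^2$ by the sum of $\phi^2$ over these points. For the second claim, square $|\phi(\Delta_k)|\le|\phi(\bar\Delta_k)|+L's\|U_k\|_*$. □

Define the remainder

$$R_k(z):=(f-H_k)(x_k+z)-(f-H_k)(x_k)+\langle e_k,z\rangle.$$

In this notation the accepted test (6) reads

$$\Phi(x_{k+1})-\Phi(x_k)\le-cP_k-\langle e_k,\Delta_k\rangle+R_k(\Delta_k).\tag{18}$$

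Set $\lambda:=1/(4\Theta)$. We will apply Lemma 2 to

$$\phi_k(z):=\Big(\frac{R_k(z)}{\|z\|}-\lambda\|z\|\Big)_+,\qquad\phi_k(0):=0.\tag{19}$$

**Lemma 3** (Normalized remainder). *The function $\phi_k$ is $(3L+\lambda)$-Lipschitz on the feasible set. For each fixed feasible $z$,*

$$\mathbb E_k\phi_k(z)^2\le\frac{12\,\Theta^2L^2\sigma_*^2}{m_k^2}.$$

*Proof.* The correction $a_k$ cancels in $R_k$, so

$$\nabla R_k(z)=\frac1{m_k}\sum_{\xi\in\mathcal S_k}\big[\zeta(x_k,\xi)-\zeta(x_k+z,\xi)\big].$$

By (13), $\|\nabla R_k(z)\|_*\le2L\|z\|$, and hence $|R_k(z)|\le L\|z\|^2$. For $z\ne0$, the quotient rule bounds the dual norm of the gradient of $R_k(z)/\|z\|$ by

$$\frac{\|\nabla R_k(z)\|_*}{\|z\|}+\frac{|R_k(z)|}{\|z\|^2}\le3L.$$

The quotient tends to $0$ at the origin. Integrating along segments shows that it is $3L$-Lipschitz, which proves the first claim.

Now fix $z\ne0$. Then $R_k(z)$ is the mean of $m=m_k$ independent copies of the centered scalar

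$$X=\int_0^1\langle\zeta(x_k,\xi)-\zeta(x_k+\theta z,\xi),z\rangle\,d\theta.$$

By (13), $|X|\le L\|z\|^2$ and $\mathbb E_kX^2\le4\sigma_*^2\|z\|^2$. Expanding the fourth power gives

$$\mathbb E_kR_k(z)^4=\frac{m\,\mathbb E_kX^4+3m(m-1)(\mathbb E_kX^2)^2}{m^4}\le\frac{3\,\mathbb E_kX^4}{m^2}\le\frac{12L^2\sigma_*^2\|z\|^6}{m^2}.$$

Finally, $(y-a)_+\le y^2/(4a)$ for $a>0$, so $\phi_k(z)^2\le\Theta^2R_k(z)^4/\|z\|^6$. □

### A.3 Weighted descent

**Lemma 4** (Descent). *With $V:=\sum_k\big(\mathbb E\|e_k\|_*^2+\kappa\,\mathbb E\|U_k\|_*^2\big)$, both methods satisfy*

$$\frac c4P\le\delta_0+\Theta V+w\sigma_*^2\sum_km_k^{-2}.\tag{20}$$

*Proof.* We use Young's inequality in the form

$$u\|z\|\le\lambda\|z\|^2+\Theta u^2.\tag{21}$$

Suppose $\mu Ls>1$. Then $\lambda\le L/4$ and $\lambda\|\Delta_k\|^2\le cP_k/4$. By (18), (19) and two applications of (21),

$$\begin{aligned}\Phi(x_{k+1})-\Phi(x_k)&\le-cP_k+\lambda\|\Delta_k\|^2+\big(\|e_k\|_*+\phi_k(\Delta_k)\big)\|\Delta_k\|\\&\le-\tfrac c4P_k+\Theta\|e_k\|_*^2+\Theta\,\phi_k(\Delta_k)^2.\end{aligned}$$

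Lemmas 2 and 3, with $L'=4L$, bound the expectation of the last term by $w\sigma_*^2/m_k^2+\Theta\kappa\,\mathbb E\|U_k\|_*^2$.

Suppose instead $\mu Ls\le1$. Then $\lambda\|\Delta_k\|^2\le P_k/4$. Smoothness of $f$, (15) and (21) give

$$\Phi(x_{k+1})-\Phi(x_k)\le-\tfrac12P_k+\|e_k\|_*\|\Delta_k\|\le-\tfrac c4P_k+\Theta\|e_k\|_*^2.$$

In either case, sum the pathwise inequality and use $\Phi(x_K)\ge\inf\Phi$. Only nonnegative terms remain on each side, and taking expectations proves (20). □

## B PROOF FOR MINIBATCH SAMPLING

*Proof of Theorem 1.* Here $U_k=e_k$, and (14) gives $\mathbb E\|e_k\|_*^2\le\sigma_*^2/(\mu N_k)$. By (16), it suffices to prove

$$\frac c4P\le\delta_0+\widehat\Gamma\sigma_*^2\sum_kN_k^{-1}.\tag{22}$$

Lemma 4 gives this at once with $\Theta(1+\kappa)/\mu+w$ in place of $\widehat\Gamma$. The two constants are equal when $\mu Ls\le1$.

To obtain the value $\widehat\Gamma$ when $\mu Ls>1$, put $D(z):=R_k(z)-\langle e_k,z\rangle$. Its gradient $-N_k^{-1}\sum_\xi\zeta(x_k+z,\xi)$ is $2L$-Lipschitz. For fixed $z$, $D(z)$ is a mean of the i.i.d. centered scalars $-\int_0^1\langle\zeta(x_k+\theta z,\xi),z\rangle\,d\theta$. Hence, with $0/0:=0$, (2) and (14) give

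$$\mathbb E_k\frac{D(z)^2}{\|z\|^2}\le\frac{\sigma_*^2}{N_k},\qquad \mathbb E_k\|\nabla D(z)\|_*^2\le\frac{\sigma_*^2}{\mu N_k}.$$

Expand $D$ at $\bar\Delta_k$ using (17), and apply (21) with $z=\bar\Delta_k$ and $u=D(\bar\Delta_k)/\|\bar\Delta_k\|$. Since $\lambda\|\bar\Delta_k\|^2\le\frac c2P_k+Ls^2\|e_k\|_*^2$, we obtain $D(\Delta_k)\le\frac c2P_k+W_k$, where

$$W_k:=\Theta\frac{D(\bar\Delta_k)^2}{\|\bar\Delta_k\|^2}+s\|\nabla D(\bar\Delta_k)\|_*\|e_k\|_*+2Ls^2\|e_k\|_*^2.$$

The first part of Lemma 2 and Cauchy–Schwarz give

$$\mathbb EW_k\le\Big(\frac{\mu sM}{c}+\frac{s\sqrt M+2Ls^2}{\mu}\Big)\frac{\sigma_*^2}{N_k}\le\frac{2\widehat\Gamma\sigma_*^2}{N_k}.$$

Summing (18) yields $\frac c2P\le\delta_0+\sum_k\mathbb EW_k$, which implies (22). □

## C PROOF FOR VARIANCE REDUCTION

This appendix proves Theorem 2 from Appendix A alone.

### C.1 SPIDER recursion

At a refresh, $U_k=e_k$ has second moment at most $\sigma_*^2/(\mu B)$. At an inner iteration,

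$$U_k=e_k-e_{k-1}=\frac1b\sum_{\xi\in\mathcal S_k}\big[\zeta(x_k,\xi)-\zeta(x_{k-1},\xi)\big].$$

By (13) and (14),

$$\mathbb E\|U_k\|_*^2\le\nu_k,\qquad \mathbb E\|e_k\|_*^2\le\mathbb E\|e_{k-1}\|_*^2+\nu_k,\qquad \nu_k:=\frac4{\mu b}\min\{\sigma_*^2,\ \mu sL^2\,\mathbb EP_{k-1}\}.$$

Each $\nu_k$ enters at most $q$ errors before the next refresh. With $\eta:=(q+\kappa)/b$, it follows that

$$V\le\frac{(1+\kappa)\sigma_*^2K}{\mu B}+\frac{4\eta}{\mu}\min\{\sigma_*^2K,\ \mu sL^2P\}.\tag{23}$$

The first entry of the minimum shows that $V<\infty$. Hence $P<\infty$ by (20).

### C.2 Stationarity and oracle counts

*Proof of Theorem 2.* For $K\ge2$ we have $3/2\le\ell\le K$. Schedule (8) gives $B=K$ and $b\ge q\ell\ge\sqrt K$. Therefore

$$\sum_km_k^{-2}\le1,\qquad \eta\le\frac1\ell+\frac\kappa{\sqrt K}.$$

Either $\kappa=0$, or $\mu Ls>1$. In the latter case $\Lambda\ge64Ls\ge64$, so $\kappa\le\Lambda^2/128$. Since $\mathrm e^{\Lambda/2}\ge\Lambda^3/48$, in both cases

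$$\kappa\le\mathrm e^{\Lambda/2}/\max\{\Lambda,64\}.$$

We now split according to the horizon.

- If $K\ge\mathrm e^\Lambda$, then $\eta\le2/\Lambda$. The last term of (23) is at most $4\eta sL^2P\le cP/(8\Theta)$.
- If $K<\mathrm e^\Lambda$, then $\eta K\le(\frac23+\frac1{64})\mathrm e^\Lambda$. The last term of (23) is at most $\frac{11}4\mathrm e^\Lambda\sigma_*^2/\mu$.

Since also $\kappa\le\mathrm e^\Lambda/4$, both cases give

$$\Theta V\le\frac c8P+\frac{\Theta\sigma_*^2}{\mu}\big(1+3\mathrm e^\Lambda\big).\tag{24}$$

Substituting (24) into (20) gives $cP/8\le A$. Then (24) gives $\sum_k\mathbb E\|e_k\|_*^2\le V\le2A/\Theta$. These two bounds and (16) prove (11).

There are $\lceil K/q\rceil\le\sqrt{K\ell}+1$ refreshes, each using $K$ samples and $K$ gradients. Each inner iteration uses $b$ samples and $2b$ gradients, where

$$b\le\sqrt{K\ell}+\ell+1\le2\sqrt{K\ell}+1.$$

Adding these counts proves (12). The final assertion follows because the stated horizon satisfies $C/\varepsilon^2\le K\le2+C/\varepsilon^2$. □
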